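# Prediction, Errors, and Deterrence: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Why is convicting on predicted guilt the most accurate way to decide cases, and why can it nevertheless fail to deter? Chen and Sigstad (2022) answer both questions in a model of machine learning punishment. I give a shorter proof of their main result. The key step is to add to each conviction probability the gap between predicted guilt and a constant, and to truncate the sum to the unit interval. For a suitable constant, this lowers both error rates unless the rule was already a threshold rule. The optimal punishment rule follows as a corollary, and the failure of deterrence from Bayes' rule.

## 1 Introduction

A court can be judged by the mistakes it makes or by the crimes it prevents. Chen and Sigstad (2022), henceforth CS, show that a perfect predictor of guilt separates these two standards. The rules that minimize errors are exactly those that convict when predicted guilt exceeds a threshold. Optimal deterrence instead requires a threshold on the strength of the evidence. If the profit from crime can be inferred from an agent's characteristics, punishing on predicted guilt deters nobody in equilibrium.

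In this paper, I reprove this result. CS spread it over their Propositions 1–7, whose numbering I keep. The work lies in Propositions 1 and 2, and above all in showing that an optimal rule *must* be a threshold rule. Let $c$ be the probability of conviction and $p$ predicted guilt, and consider

$$d=\min\{1,\max\{0,\;c+p-k\}\}.$$

Choose $k$ so that $d$ convicts as often as $c$. The new rule shifts convictions toward defendants who are more likely to be guilty, so it makes fewer errors of both kinds. The only exception is $d=c$, and this equation says precisely that $c$ is a threshold rule. Proposition 2 needs no second optimization argument, because an optimal punishment rule must also minimize errors in a population where half are guilty.

Proposition 1 is a form of the lemma of Neyman and Pearson (1933), and my proof that threshold rules are optimal is the classical one. I know of three routes to the converse:

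- The textbook route constructs a competing threshold test from a quantile and a tie-breaking probability, and then studies a case of equality (Lehmann and Romano 2005, Theorem 3.2.1). The recent proof of the lemma by partial matching (Tabri 2026) retains this construction.
- The decision-theoretic route shows that the attainable error pairs form a convex set and applies a separation theorem (Ferguson 1967).
- CS exchange verdicts between two data points. This requires points of positive probability and a case distinction, and they run a separate exchange for Proposition 2.

The proof below uses one identity and the intermediate value theorem. It needs no quantile, tie-breaking probability, separation theorem, or pair of points, and it treats discrete and continuous data alike.

The device is borrowed from optimization. The passage from $c$ to $d$ is a projected gradient step (Goldstein 1964), and describing solutions as fixed points of such a step is standard (Eaves 1971; compare Nash 1951). Truncated linear classifiers appear in Alabdulmohsin and Lucic (2021). I have not seen the step used to prove this converse. The remaining ideas are known. That accuracy aids deterrence is in Kaplow and Shavell (1994), and the case for maximal sanctions is in Becker (1968). Demougin and Fluet (2006) and Jung et al. (2020) show that deterrence calls for likelihood ratios rather than posteriors. The collapse of deterrence rests on the logic of Bagwell (1995): an observer who is sure of an action ignores noisy signals of it. The proofs of Propositions 4–7 in CS are already short, and mine only streamline them.

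Section 2 presents the model and the main results, including a correction that CS's Propositions 2 and 3 require when evidence is discrete. Section 3 adapts the predictor to deterrence, and Section 4 concludes. All proofs are in the Appendix.

## 2 A Model of Prediction and Punishment

Let $A\in\{0,1\}$ indicate guilt, with $0<\mathrm E[A]<1$. The court observes $X=(F,Z)$, where $F$ is the agent's *type* and $Z$ is *evidence*. The algorithm supplies *predicted guilt* $p=\mathrm E[A\mid X]$. All rules are measurable, and statements about them hold almost surely.

A *conviction rule* is a probability of conviction $c=c(X)\in[0,1]$.[^1] Its type I and type II error rates are $\mathrm E[c\mid A=0]$ and $\mathrm E[1-c\mid A=1]$.

**Definition 1.** A conviction rule $c$ is a *machine learning conviction rule* if, for some $k\in[0,1]$, it satisfies $c=1$ where $p>k$ and $c=0$ where $p<k$.

**Definition 2.** A conviction rule *optimally reduces errors* if no conviction rule makes both error rates strictly smaller.

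Nothing is assumed about the distribution of $X$ in the first result.

**Proposition 1.** *A conviction rule optimally reduces errors if and only if it is a machine learning conviction rule.*

[^1]: CS also randomize, both at the threshold and in the competing rule of their proof. The "only if" direction needs this. Suppose $p=0.4$ for a tenth of the population and $p=0.6$ for the rest. No deterministic rule improves on convicting only the first group.

### 2.1 Optimal Punishment

Incentives depend on how the choice of $A$ affects the evidence.

**Assumption 1.** *Given the type and $A=a$, evidence has distribution $P_a$, the same for all types. The* strength of evidence *$s=dP_1/dP_0$ exists and is finite.*

This is the form in which CS use their independence assumption. With discrete evidence, $s(z)=P_1(z)/P_0(z)$. Write $\mathrm E_a$ for expectation under $P_a$. In any group with crime rate $\alpha\in(0,1)$, Bayes' rule gives the probability of guilt at evidence $z$ as

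$$p_\alpha(z)=\frac{\alpha s(z)}{\alpha s(z)+1-\alpha}.\tag{1}$$

Fix a type $f$. A *punishment rule* for this type is a function $\pi(z)\in[0,r]$, where $r>0$ is the maximal punishment. Committing the crime raises expected punishment by

$$\Delta(\pi)=\mathrm E_1[\pi]-\mathrm E_0[\pi].$$

A rational agent has a profit from crime $\Pi>0$ and offends if and only if $\Pi>\Delta(\pi)$. A share $\varepsilon$ of each type is irrational and always offends. As in CS, $\varepsilon\to0$. When all rational agents are deterred, expected punishment therefore tends to $\mathrm E_0[\pi]$. Let $\bar\Pi_f>0$ be the essential supremum of $\Pi$ among rational agents of type $f$.

**Definition 3.** A punishment rule is *optimal* for type $f$ if it minimizes $\mathrm E_0[\pi]$ subject to $\Delta(\pi)\ge\bar\Pi_f$.

**Proposition 2.** *Suppose some rule deters all rational agents of type $f$. Then there are constants $B=B(f)\in[0,\infty)$ and $L=L(f)\in[0,r]$ such that*

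$$\pi(z)=\begin{cases} r & \text{if } s(z)>B\\ L & \text{if } s(z)=B\\ 0 & \text{if } s(z)<B\end{cases}\tag{2}$$

*is optimal. The optimal rule is unique up to redistributing punishment, at a fixed average, over evidence of one and the same strength. In particular, exactly one optimal rule is a function of $s$.*

CS state this result with a single positive level of punishment. Rule (2) has their form when $s=B$ has probability zero, or when only the strongest evidence is punished. A single level also suffices if the court may impose $r$ with probability $L/r$ at the threshold.

Without such a lottery, the middle line of (2) cannot be dropped. Take three values of evidence, with

$$P_0=(0.1,\,0.2,\,0.7),\qquad P_1=(0.5,\,0.4,\,0.1),\qquad r=1,\qquad \bar\Pi_f=0.5.$$

The rule $(1,\,0.5,\,0)$ deters at cost $0.2$. A threshold rule with one positive level deters only if it punishes exactly the first two values, at a level of at least $5/6$. It then costs at least $0.25$.

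A rule is *non-discriminatory* if it is the same for all types.

**Proposition 3.** *Suppose some non-discriminatory rule deters all rational agents. Then Proposition 2 holds for the optimal non-discriminatory rule, with $B$ and $L$ independent of $f$.*

### 2.2 Punishing on Predicted Guilt

**Definition 4.** A *machine learning punishment rule* imposes a fixed punishment $l\in[0,r]$ when $p>k$ and none otherwise, where $k\in[0,1]$.

Such a rule also puts a threshold on the strength of evidence, but the threshold moves with the crime rate of the agent's type.

**Proposition 4.** *Let $\alpha=\mathrm E[A\mid F=f]$ and $k$ lie in $(0,1)$. For an agent of type $f$ with evidence $z$, the condition $p>k$ holds if and only if*

$$s(z)>\frac{1-\alpha}{\alpha}\,\frac{k}{1-k}.$$

### 2.3 Equilibrium

Now let agents respond to the rule, and let the algorithm learn from their responses. For this subsection, I make explicit a condition that CS use tacitly.[^2]

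**Assumption 2.** *No evidence is conclusive of innocence: $s>0$.*

Formula (1) then extends to $\alpha=0$ and $\alpha=1$, where it gives the constants $0$ and $1$. A type with crime rate $\alpha$ faces the rule $\pi_\alpha=l\,\mathbf 1[p_\alpha>k]$. The share of its rational agents who offend is

$$g(\alpha)=\Pr[\Pi>\Delta(\pi_\alpha)\mid F=f,\ \text{rational}].$$

**Definition 5.** An *equilibrium* for type $f$ is a crime rate with $g(\alpha)=\alpha$. Before the limit $\varepsilon\to0$ is taken, the condition is $\varepsilon+(1-\varepsilon)g(\alpha)=\alpha$.

**Proposition 5** (Collapse of deterrence). *Suppose $\Pi=h(F)$ for some function $h$. Under any machine learning punishment rule, the unique equilibrium for each type is $\alpha=1$. For a given type, the same holds at every sufficiently small $\varepsilon>0$.*

For an arbitrary distribution of profits, incentives are strongest at $\alpha=k$ and vanish at both extremes.

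**Proposition 6.** *The function $g$ is nonincreasing on $[0,k]$ and nondecreasing on $[k,1]$, with $g(0)=g(1)=1$.*

[^2]: Their proof of Proposition 5 uses that a type made up of offenders is punished at all evidence. If $s=0$ had positive probability under $P_0$, their rule at $\alpha=1$ would have $\Delta=l\,P_0[s=0]$, and their claim $g(1)=1$ could fail.

[^3]: The rule is trained at a positive crime rate, which the irrational agents guarantee.

## 3 Adapting the Predictor

The dependence on the crime rate can be divided out. Train the algorithm on evidence alone,[^3] and define the *normalized odds*

$$R(z)=\frac{\Pr[A=1\mid Z=z]}{\Pr[A=0\mid Z=z]}\Big/\frac{\Pr[A=1]}{\Pr[A=0]}.$$

**Proposition 7.** *At every population crime rate in $(0,1)$, $R=s$. Hence the optimal non-discriminatory rule is implemented by (2) with $R$ in place of $s$.*

## 4 Conclusions

A single truncated step improves every conviction rule that is not a threshold rule. Applied to the actual population, it shows that accuracy requires a threshold on predicted guilt. Applied to a population in which half are guilty, it shows that optimal deterrence requires a threshold on the strength of evidence. The two scores differ by the crime rate of the agent's type, and this dependence is what undermines incentives. I have not treated CS's further results on partly labeled data, settlements, and the selection of cases.

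## A Proofs

*Proof.* (Proposition 1). Replacing $c$ by a rule $d$ lowers the type I and type II error rates by $u/\Pr[A=0]$ and $v/\Pr[A=1]$, where

$$u=\mathrm E[(c-d)(1-p)],\qquad v=\mathrm E[(d-c)\,p].$$

For every $k$,

$$ku+(1-k)v=\mathrm E[(d-c)(p-k)].\tag{3}$$

If $c$ is a machine learning conviction rule with threshold $k$, the integrand in (3) is never positive. So $u$ and $v$ cannot both be positive.

Conversely, let $c$ optimally reduce errors, and take

$$d=\min\{1,\max\{0,\;c+p-k\}\}.$$

The difference $v-u=\mathrm E[d-c]$ is continuous in $k$, nonnegative at $k=0$, and nonpositive at $k=1$. Choose $k\in[0,1]$ with $u=v$. Both then equal the right side of (3), which therefore cannot be positive. But its integrand is nonnegative, and it is strictly positive wherever $p>k$ and $c<1$, or $p<k$ and $c>0$. These two events thus have probability zero. □

*Proof.* (Proposition 2). A continuous linear functional attains its minimum on any nonempty, closed, bounded, convex subset of a Hilbert space (Brezis 2011, Corollary 3.23). The feasible rules form such a subset of $L^2(P_0+P_1)$, so an optimal rule exists.

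Let $\pi$ be optimal. Consider a population in which half are guilty and only $Z$ is observed. There, the conviction rule $\pi/r$ has error rates $\mathrm E_0[\pi]/r$ and $1-\mathrm E_1[\pi]/r$. If a rule $d$ lowered both, then $rd$ would cost less than $\pi$ and deter more. So, by Proposition 1, $\pi/r$ is a threshold rule in $p_{1/2}=s/(1+s)$. The threshold is below $1$, since otherwise $\pi=0$. Thus every optimal rule equals $r$ on $\{s>B\}$ and $0$ on $\{s<B\}$ for some finite $B$.

On $\{s=B\}$ we have $dP_1=B\,dP_0$. Replacing $\pi$ there by its $P_0$-average $L$ (any $L$ if the set is null) changes neither $\mathrm E_0[\pi]$ nor $\mathrm E_1[\pi]$. This gives (2).

Finally, the midpoint of two optimal rules is optimal, so it equals $r$ or $0$ outside one level set of $s$. Both rules take values in $[0,r]$, so they agree outside that set. Their costs are equal, so they have the same average on it. □

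*Proof.* (Proposition 3). The problem is that of Definition 3, with $\bar\Pi_f$ replaced by the essential supremum of $\Pi$ over all rational agents. □

*Proof.* (Proposition 4). Within type $f$ we have $p=p_\alpha$. By (1), $p_\alpha>k$ if and only if $\alpha(1-k)s>(1-\alpha)k$. □

*Proof.* (Proposition 5). The rational agents of a type share one profit and act alike, so an equilibrium has $\alpha\in\{0,1\}$. At either value, predicted guilt is constant. Then $\Delta(\pi_\alpha)=0<\Pi$, and everyone offends. So $\alpha=1$ is an equilibrium and $\alpha=0$ is not.

For $\varepsilon>0$, the only other candidate is $\alpha=\varepsilon$. As $\varepsilon\to0$, the rule $\pi_\varepsilon$ converges pointwise to a constant, namely $0$ if $k>0$ and $l$ if $k=0$. By bounded convergence, $\Delta(\pi_\varepsilon)\to0<h(f)$. This rules out the candidate for small $\varepsilon$. □

*Proof.* (Proposition 6). If $k\in\{0,1\}$, every $\pi_\alpha$ is constant and $g\equiv1$. Otherwise,

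$$\Delta(\pi_\alpha)=l\int_{\{p_\alpha>k\}}(s-1)\,dP_0 .$$

By (1), the domain of integration grows with $\alpha$. It is empty at $\alpha=0$, equals $\{s>1\}$ at $\alpha=k$, and is the whole space at $\alpha=1$. So the integral starts at zero, collects positive terms until $\alpha=k$, and then collects nonpositive terms until it reaches $\mathrm E_0[s-1]=0$. Since $g$ is a nonincreasing function of $\Delta(\pi_\alpha)$ and $\Pi>0$, the claim follows. □

*Proof.* (Proposition 7). Apply (1) to the whole population, with $\alpha=\mathrm E[A]$. This gives $p_\alpha/(1-p_\alpha)=s\,\alpha/(1-\alpha)$, that is, $R=s$. The second claim follows from Proposition 3. □
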